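# Which link delay functions guarantee a dynamic route choice equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the link delay model with fixed departure times. Let $D$ be a positive, strictly increasing, continuously differentiable delay function, and let $B$ bound the entry rate of the links that use it. We prove that an equilibrium exists in every network built from such links and affine links if and only if $D$ is affine or $BD'(x)\le 1$ up to the first solution of $x=BD(x)$. This is also exactly the condition under which no entry rate bounded by $B$ violates FIFO. When it fails, there is an instance with three links, two routes and one origin-destination pair whose equilibrium gap is bounded away from zero over all feasible flows. For BPR functions of power greater than one, such an instance exists at every constant demand rate above the capacity of the link. With affine and quadratic delays and binary encoded data, deciding whether an equilibrium exists is NP-hard.

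---

In the link delay model of Friesz et al. [7], a vehicle that enters a link at time $t$ needs $D(x(t))$ time units to cross it, where $x(t)$ is the volume on the link. Zhu and Marcotte [16] proved that a route choice equilibrium exists under a strong form of the first-in-first-out (FIFO) rule. They verified this rule in two cases: when $D$ is affine, and when $D'$ stays below the reciprocal of a bound on the entry rate (see also Xu et al. [14]). The BPR functions $\beta(1+(x/k)^n)$ with $n>1$, which are standard in static assignment, satisfy neither condition.

Later existence and continuity results also rest on FIFO. Meunier and Wagner [11] include it among their axioms, Han and Friesz [8] take affine delays, and Cominetti, Correa and Larré [5] treat point queues. Violations of FIFO have long been criticized as unrealistic (Astarita [2], Daganzo [6]), and Nie and Zhang [12] gave evidence that only affine functions avoid them for all inflows. These works do not say whether FIFO is needed for existence or is only a device of the proofs. Instances without equilibrium are known in other settings, such as the discrete-time game of Anshelevich and Ukkusuri [1] and the loading models discussed by Boyles et al. [3]. We know of no result that identifies the delay functions for which the model of [7] is guaranteed to have a solution.

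This paper identifies them, among positive, strictly increasing, continuously differentiable functions and for every bound $B$ on the entry rate. The two conditions of Zhu and Marcotte turn out to be jointly necessary, once the second is made non-strict and restricted to the volumes that the link can reach. Sufficiency is a modest sharpening of [16]; necessity is the main contribution. Whenever a link can violate FIFO under the bound $B$, two more links and a suitable demand bounded by $B$ give an instance that does not even have arbitrarily accurate approximate equilibria. It follows that a family of delay functions closed under changes of scale guarantees existence only if all its members are affine. The form of this statement is inspired by the characterization of Harks and Klimm [9] for weighted congestion games.

The obstruction is as follows. Suppose that a link is emptying so fast that its exit time would decrease if nobody entered it, and that it feeds a steep link which has just become too congested to attract more traffic. If drivers stop entering, the next driver can overtake them and gains by entering. If enough drivers enter to prevent overtaking, the steep link overfills.

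Section 1 defines the model without assuming FIFO. Section 2 studies a single link, and Section 3 gives two continuity results. Section 4 contains the characterization, and Section 5 the complexity result.

## 1 Formulation of the dynamic network system

Let $\mathcal D$ be the set of strictly increasing, continuously differentiable functions $D:[0,\infty)\to(0,\infty)$. An *instance* consists of a finite directed graph, a function $D_a\in\mathcal D$ for each link $a$, and finitely many origin-destination (OD) pairs $r$. Each pair has a bounded measurable demand rate $q_r\ge0$ on $[0,T]$ and a nonempty set $P_r$ of simple paths. Unless we say otherwise, $P_r$ contains all simple paths of the pair. The feasible set $\Lambda$ consists of the measurable path departure rates $h_p\geq 0$ with $\sum_{p\in P_r}h_p=q_r$.

Given $h\in\Lambda$ and Borel functions $x_a\ge0$, put
$$\tau_a(t)=t+D_a(x_a(t)).\tag{1}$$
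A vehicle that departs at time $\theta$ on $p=(a_1,a_2,\dots)$ enters $a_1$ at $\theta$, enters $a_2$ at $\tau_{a_1}(\theta)$, and so on. Its travel time is denoted $S_p(\theta)$. Weighting the vehicles by $h_p(\theta)\,d\theta$, the instants at which they enter and leave link $a$ define measures $U_a$ and $V_a$.

**Definition 1.1** *The functions $x_a$ form a loading of $h$ if, for all $a$ and $t$,*
$$U_a[0,t)-V_a[0,t]\ \le\ x_a(t)\ \le\ U_a[0,t]-V_a[0,t).\tag{2}$$

Thus $x_a(t)$ is the mass on the link. The two bounds differ only if a positive mass enters or leaves at the single instant $t$, and we then accept any value between them. Our negative results therefore do not depend on how such ties are counted in $x_a$. Under strong FIFO, (2) is the system of [16].

Let $\xi=\min_aD_a(0)$. All entries and exits before $t+\xi$ are determined by the volumes on $[0,t)$. By induction, a loading always exists, and it is unique on any initial interval on which the measures have no atoms.

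Where $U_a$ and $V_a$ have bounded densities $u_a$ and $v_a$, called the entry and exit rates, we have almost everywhere
$$\tau_a'=1+D_a'(x_a)(u_a-v_a).\tag{3}$$

**Definition 1.2** *The gap of a feasible $h$ with a given loading is*
$$\operatorname{Gap}=\sum_r\sum_{p\in P_r}\int_0^Th_p(\theta)\Big(S_p(\theta)-\min_{p'\in P_r}S_{p'}(\theta)\Big)\,d\theta .$$
*The flow is an equilibrium if its gap is zero.*

This is the route choice equilibrium of [16]. The gap is the total time that drivers lose by not using quickest paths.

## 2 Link dynamics under a bound on the entry rate

In this section we consider one link, initially empty, and omit its index.

### 2.1 Safe pairs

For $D\in\mathcal D$ and $B>0$, let $x_B$ be the smallest solution of $x=BD(x)$, with $x_B=\infty$ if there is none. Note that $BD(x)>x$ for $x<x_B$.

**Definition 2.1** *The pair $(D,B)$ is safe if $D$ is affine, or if $BD'(x)\le1$ for all $x\in[0,x_B)$.*

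**Lemma 2.1** *Suppose that $(D,B)$ is safe and that $u\le B$ on $[0,t]$. Let $C=1/D'$ if $D$ is affine, and $C=B$ otherwise. Then $\tau$ is nondecreasing on $[0,t]$, and the exit rate exists and is at most $C$ on $[0,t+D(0))$.*

**Proof** We first show that $x\le x_B$ on $[0,t]$, assuming $x_B<\infty$. Suppose this holds before some time $t'\geq 0$. A vehicle present at a time $t''<t'+D(0)$, with $t''\le t$, entered during $[t''-D(x_B),t'']$. Hence $x(t'')\le BD(x_B)=x_B$, and induction applies.

Next suppose that $v\le C$ on $[0,t')$, with $t'\le t$. If $D$ is affine, (3) gives $\tau'\ge u/C$ on that interval. Otherwise
$$\tau'-u/B\ \ge\ (1-BD'(x))(1-u/B)\ \ge\ 0 .$$
In both cases $\tau$ is nondecreasing on $[0,t')$. Moreover, among the vehicles that enter before $t'$, those leaving in an interval $I$ have mass at most $C|I|$. Other vehicles do not leave before $t'+D(0)$. So $v\le C$ on $[0,t'+D(0))$, and induction concludes. □

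### 2.2 Critical entry rates

Below, piecewise continuous functions have finitely many jumps and are taken right-continuous. If $u$ is piecewise continuous then, as long as $\tau'\geq1/2$, so is $v$. It vanishes before $D(0)$ and satisfies
$$v(\tau(t))=\frac{u(t)}{1+D'(x(t))\,(u(t)-v(t))}.\tag{4}$$

**Definition 2.2** *A piecewise continuous entry rate $q:[0,T]\to[0,B]$, with volume $\bar x$, exit rate $\bar v$ and exit time $\bar\tau$, is critical for $(D,B)$ if $\bar\tau'\ge1/2$ on $[0,T]$ and there is $s\in(0,T)$ such that*
$$q=B\ \text{ and }\ \bar v\le B\ \text{ on }[s,T],\qquad D'(\bar x(s))\,\bar v(s)>1 .$$

A critical rate obeys strong FIFO, but FIFO would fail if the inflow were cut off at time $s$. By bringing $T$ closer to $s$ we may, and always will, assume that $T-s<D(0)$ and that for some $\eta>0$
$$D'(y)\,\bar v(\theta)\ge1+2\eta\qquad\text{for all }\theta\in[s,T],\ y\in I,\tag{5}$$
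where $I=[\bar x(s)-2B(T-s),\ \bar x(s)+2B(T-s)]\subset[0,\infty)$. We write $L=\max_I D'$.

The next proof exploits the fact that the link repeats its past inflow, an effect studied by Carey and McCartney [4]. Short bursts timed to coincide with these echoes raise the exit rate while hardly changing the volume.

**Lemma 2.2** *If $(D,B)$ is not safe, it has a critical entry rate.*

**Proof** There is $\hat x\in(0,x_B)$ with $BD'(\hat x)>1$. Consider the maximal interval containing $\hat x$ on which $D'$ is constant. If its left endpoint is positive, call that endpoint $z$. Otherwise the interval is $[0,z]$ with $z<\infty$, because $D$ is not affine. In that case $z<x_B$, because $BD(y)-y$ increases on $[0,z]$. In both cases $0<z<x_B$, $BD'(z)>1$, and $D'$ is not constant on any neighbourhood of $z$.

Put $c_0=\frac12\min\{z,\,BD(z)-z\}>0$, and let $r>0$ be small. Choose $x_0,x_1$ within $r$ of $z$ such that $D'(x_0)<D'(x_1)$ and $BD'(x_1)>1$. Choose $r'\in(0,r)$ such that
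$$\alpha:=\max_{[x_0,x_0+r']}D'<D'(x_1).$$

The exit rate at time $t$ depends only on the inflow before $t-D(0)$, so we may define $u$ in terms of $v$. As long as $v\le u\le B$, the volume is nondecreasing, $\tau'\ge1$, and (4) keeps $v\le B$.

*Stage 1.* Let $u=B$ until the time $t_0$ at which the volume reaches $x_0$. This time is finite: under constant inflow $x(\tau(t))=BD(x(t))$, and $BD(y)-y$ has a positive minimum on $[0,x_0]$.

*Stage 2.* The function $f(v)=B/(1+\alpha(B-v))$ is increasing on $[0,B]$, and $f(v)-v$ has the sign of $(B-v)(1-\alpha v)$. Its iterates from $0$ therefore increase to $\min\{B,1/\alpha\}$, which exceeds $1/D'(x_1)$. Fix $k$ with $f^k(0)>1/D'(x_1)$, and fix $\sigma\in(0,D(0))$ with $kB\sigma\le r'$.

Put $t_{j+1}=\tau(t_j)$. Let $u=B$ on $[t_j,t_j+\sigma)$ for $j=0,\dots,k-1$, and let $u=v$ on the rest of $[t_0,t_{k-1}+\sigma)$. The volume stays in $[x_0,x_0+r']$, so (4) gives $v(t_{j+1})\ge f(v(t_j))$. Hence $v(t_k)>1/D'(x_1)$.

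*Stage 3.* It remains to bring the volume to $x_1$ during $J=[t_{k-1}+\sigma,t_k)$. This is a change of at most $3r$. Let $y=x(t_{k-1})$. The interval $[t_{k-1},t_k]$ has length $D(y)$, and the mass that leaves during it is $y$. For small $r$ it follows that
$$\int_Jv\ge y-B\sigma\ge c_0,\qquad \int_J(B-v)\ge BD(y)-y-B\sigma\ge c_0 .$$
On $J$ take $u=v+\kappa(B-v)$ if the volume must rise, and $u=(1-\kappa)v$ if it must fall. Some $\kappa\in[0,3r/c_0]$ gives $x(t_k)=x_1$. For small $r$ we have $0\le u\le B$ and $\tau'\ge1/2$ on $J$. The vehicles entering during $J$ thus leave after $\tau(t_{k-1}+\sigma)$, and they do not affect $v$ before that time.

Finally let $s=t_k$ and $u=B$ on a short interval $[s,T]$. There $v\le B$, and $D'(x(s))v(s)>1$. □

For BPR functions no bursts are needed.

**Lemma 2.3** *Let $D(x)=\beta(1+(x/k)^n)$ with $\beta,k>0$ and $n>1$, and let $B>\max_x x/D(x)$. Then the constant rate $B$ is critical on a suitable interval $[0,T]$.*

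**Proof** Under the constant rate, $v\le B$ and $\tau'\ge1$. Put $t_0=0$, $t_{j+1}=\tau(t_j)$ and $y_j=x(t_j)$. Then $y_{j+1}=BD(y_j)$. Since $BD$ has no fixed point, $y_j\to\infty$, and hence $y_{j+1}/y_j\to\infty$. By (4),
$$D'(y_{j+1})\,v(t_{j+1})\ \ge\ \frac{D'(y_{j+1})}{1/B+D'(y_j)}\ \longrightarrow\ \infty .$$
Take $s=t_{j+1}$ for a large $j$. □

## 3 Continuity of the flow operator

### 3.1 Weak continuity under bounded rates

The following variant of the continuity theorem of [16] replaces strong FIFO by a bound on the rates.

**Proposition 3.1** *Suppose that there are $T'$ and $C$ such that, for every $h\in\Lambda$ and every loading:*

*(a) a vehicle departing in $[0,T]$ on any path of any $P_r$ enters all its links by time $T'-1$;*

*(b) all entry and exit rates exist and are at most $C$ on $[0,T']$.*

*If $h_n\to h$ weakly in $L^2$, then the travel times $S_p$ of $h_n$ converge uniformly to those of $h$. Consequently the instance has an equilibrium.*

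**Proof** By (b), the volumes of $h_n$ are uniformly Lipschitz on $[0,T']$. Along any subsequence, a further subsequence of them converges uniformly to some $x$. By (1) and (a), the entry and exit instants converge, uniformly in the departure time, to those computed from $x$.

The entry and exit measures of $h_n$ therefore converge weakly to those of $h$ computed from $x$. The limits have densities at most $C$ on $[0,T')$, so the cumulative functions converge there, and $x$ satisfies (2) for $h$. The loading of $h$ is unique on $[0,T')$. This proves the first claim.

The set $\Lambda$ is nonempty, convex, closed and bounded in $L^2$. For a map $S$ on such a set that takes weakly convergent sequences to strongly convergent ones, there is $h^*\in\Lambda$ with $\langle S(h^*),h-h^*\rangle\ge0$ for all $h\in\Lambda$ (Lions [10]; see the proof of Theorem 4.2 in [16]). Taking for $h$ a flow that uses only quickest paths shows that the gap of $h^*$ is zero. □

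### 3.2 Stability in total variation

The nonexistence proof needs a stronger mode of convergence, for perturbations that may themselves violate FIFO. We begin with a standard approximation fact.

**Lemma 3.1** *Let $f_n$ be functions on a compact interval with $\sup|f_n|+\operatorname{Var}f_n\to0$. There are Lipschitz functions $g_n$ with $\sup|g_n|+\operatorname{Lip}g_n\to0$ such that the measure of $\{f_n\ne g_n\}$ tends to zero.*

**Proof** Let $\lambda_n=(\operatorname{Var}f_n)^{1/2}$. By the Vitali covering lemma, the union of the closed intervals $J$ with $\operatorname{Var}_Jf_n>\lambda_n|J|$ has outer measure at most $5\lambda_n$. Outside this union $f_n$ is $\lambda_n$-Lipschitz. Extend it with the same constant and truncate at $\pm\sup|f_n|$. □

**Lemma 3.2** *Let $q$ be a bounded entry rate on $[0,T]$ for a single link, with $\bar\tau'\ge1/2$ on $[0,T]$ and exit measure $\bar V$. Let $0\le h_n\le q$ with $h_n\to q$ in $L^1$. Then, for any loadings of $h_n$, the exit measures $V_n$ converge to $\bar V$ in total variation, and $\tau_n\to\bar\tau$ uniformly on $[0,T]$.*

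**Proof** Suppose that $V_n\to\bar V$ in total variation on $[0,t]$, with $t\le T$. This is trivial for $t<D(0)$. By (2), the functions $f_n=x_n-\bar x$ satisfy the hypothesis of Lemma 3.1 on $[0,t]$. In particular $\tau_n\to\bar\tau$ uniformly there.

Extend $D$ to a continuously differentiable function on $\mathbb R$, and put $\sigma_n(\theta)=\theta+D(\bar x(\theta)+g_n(\theta))$. Then $\sigma_n=\tau_n$ outside a set of vanishing measure. Since $\bar x$ is Lipschitz, $\sigma_n-\bar\tau$ and its derivative tend to zero uniformly. So $\omega_n=\sigma_n\circ\bar\tau^{-1}$ tends uniformly to the identity, and $\omega_n'$ tends uniformly to $1$.

The images under $\omega_n$ of a fixed integrable density converge to that density in $L^1$. This is clear for continuous densities with compact support in the interior of the domain. It extends to all densities because taking images does not increase total variation.

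Hence the image of $q\,1_{[0,t]}d\theta$ under $\sigma_n$ converges in total variation to its image under $\bar\tau$. The same is then true of the image of $h_n1_{[0,t]}d\theta$ under $\tau_n$. Vehicles entering after $t$ leave after $t+D(0)$, so $V_n\to\bar V$ on $[0,t+D(0)]$. Finitely many steps reach $t=T$ and account for all vehicles. □

## 4 The dynamic user equilibrium problem

### 4.1 Existence for safe links

**Theorem 4.1** *Suppose that, for each link $a$, either $D_a$ is affine, or there is $B_a$ such that $(D_a,B_a)$ is safe and the entry rate of $a$ is at most $B_a$ for every feasible flow and loading. Then the instance has an equilibrium.*

**Proof** Let $C_a=1/D_a'$ for affine links and $C_a=B_a$ for the others. Suppose that $v_a\le C_a$ on $[0,t)$ for all $a$. Then every entry rate is bounded on $[0,t)$ by the total demand rate plus $\sum_aC_a$. By Lemma 2.1, $v_a\le C_a$ on $[0,t+\xi)$. So all rates are bounded at all times, uniformly over $\Lambda$.

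The total mass is bounded, and hence so are all travel times. Proposition 3.1 applies. □

### 4.2 A network with two routes

The *three-link network* has origin $o$, destination $d$, and links
$$a:o\to m,\qquad b:m\to d,\qquad c:o\to d .$$
Route 1 is $(a,b)$ and route 2 is $(c)$. Let $D_a=D$, and let the demand rate $q$ be critical for $(D,B)$.

We write $h$ for the departure rate on route 1, and $H$ and $Q$ for the integrals of $h$ and $q$ from $0$. We write $\tau=\tau_a$ and $N=x_b$. Route 1 reaches $d$ at time
$$C_1(\theta)=\tau(\theta)+D_b(N(\tau(\theta))).$$
If route 2 reaches $d$ at time $C_2(\theta)$, the gap equals
$$\Gamma=\int_0^T\big[\,h\,(C_1-C_2)^++(q-h)(C_2-C_1)^+\,\big]\,d\theta .$$
We allow a general function $C_2$, which will be useful in Section 5.

**Proposition 4.1** *There are positive constants $M,\rho,\Theta,\varepsilon_0$, depending only on $D$ and $q$, with $\rho<M$ and $\Theta>T$, such that the following holds. Suppose that $D_b\in\mathcal D$ satisfies*
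$$D_b(0)>\Theta,\qquad D_b(M+\rho)-D_b(M)\ge\Theta+2,\qquad D_b(M)-D_b(M-\rho)\ge\Theta+2,\tag{6}$$
*and that $C_2(\theta)-\theta$ is nondecreasing with values in $[D_b(M),D_b(M)+1]$. Then $\Gamma\ge\varepsilon_0$ for every $h$ with $0\le h\le q$ and every loading of the links $a$ and $b$.*

**Proof** Let $s,\eta,I,L$ be as in (5), and put $s'=(s+T)/2$. By Lemma 3.2 there is $\delta\in(0,(T-s)/6]$ such that
$$Q(T)-H(T)\le3B\delta\quad\Longrightarrow\quad\sup_{[0,T]}|\tau-\bar\tau|<(T-s)/8 .\tag{7}$$
Choose
$$M=Q(T)-2B\delta,\qquad 0<\rho<\min\Big\{B\delta,\frac{\eta\delta}{2L}\Big\},\qquad \Theta=T+D(Q(T))+1 .$$
Then $M-\rho\ge Q(s')>Q(s)$.

We always have $\tau\le\Theta-1$, and no vehicle leaves $b$ by time $\Theta$. So for $t\le\Theta$, the number $N(t)$ lies between the mass of route 1 vehicles with $\tau<t$ and the mass of those with $\tau\le t$. In particular $N$ is nondecreasing on $[0,\Theta]$. The hypotheses give
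$$N(\tau(\theta))\le M-\rho\ \Longrightarrow\ C_2(\theta)-C_1(\theta)\ge1,\tag{8}$$
$$N(\tau(\theta))\ge M+\rho\ \Longrightarrow\ C_1(\theta)-C_2(\theta)\ge1.\tag{9}$$

If no $\varepsilon_0$ works, there is a sequence of choices of $D_b$, $C_2$, $h$ and loadings along which $\Gamma\to0$. We omit the index and consider only terms far enough along the sequence. The symbol $o(1)$ refers to this limit.

*Step 1: before time $s$, almost all drivers take route 1.* If $H(T)\le M-\rho$, then (8) applies to every $\theta$, and $\Gamma\ge Q(T)-H(T)\ge2B\delta$. Hence
$$H(T)>M-\rho ,\tag{10}$$
and (7) applies. Since $\bar\tau(s')-\bar\tau(s)\ge(T-s)/4$, every vehicle departing by $s$ reaches $m$ strictly before every vehicle departing after $s'$. Thus $N(\tau(\theta))\le Q(s')\le M-\rho$ for $\theta\le s$. By (8),
$$\int_0^s(q-h)\le\Gamma=o(1).\tag{11}$$

Apply Lemma 3.2 on $[0,s]$. The exit measure from $a$ of the vehicles departing by $s$ converges in total variation to the corresponding measure for $q$, which has no atoms. Since $T-s<D(0)$, no other vehicle leaves $a$ by time $T$.

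By Lemma 3.1 there is a Lipschitz function $g$, with $\sup|g|+\operatorname{Lip}g=o(1)$, such that on $[s,T]$ the volume of $a$ equals
$$\hat x(\theta)=H(\theta)-\bar V[0,\theta]-g(\theta)$$
outside a set $Z$ of measure $o(1)$. Here $\hat x(s)=\bar x(s)+o(1)$ and $|h-\bar v|\le B$, so $\hat x$ takes its values in $I$.

The function $\hat\tau(\theta)=\theta+D(\hat x(\theta))$ is Lipschitz on $[s,T]$ and equals $\tau$ outside $Z$. Its derivative is $1+D'(\hat x)(h-\bar v)+o(1)$. Using $\bar v\le B$ and (5), we obtain almost everywhere on $[s,T]$
$$\tfrac12-L(B-h)\ \le\ \hat\tau'\ \le\ Lh-\eta .\tag{12}$$

*Step 2: the mass that reaches $m$ at any single instant is $o(1)$, uniformly in the instant.* For vehicles departing by $s$ this follows from Step 1. Fix $t$ and let
$$Y=\{\theta\in[s,T]\setminus Z:\ \tau(\theta)=t\}.$$
Almost everywhere on $Y$ we have $\hat\tau'=0$. By (12), both $h$ and $B-h$ are then at least $c_1=\min\{1/2,\eta\}/L$. On $Y$ the function $C_1$ is constant, whereas $C_2$ increases at rate at least one. Therefore
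$$\Gamma\ \ge\ c_1\int_Y|C_1-C_2|\ \ge\ c_1|Y|^2/4 .$$
The claim follows, because $h\le B$ and $|Z|=o(1)$.

*Step 3: route 1 carries at most $M+\rho+o(1)$.* Let $t^+=\sup\{t\le\Theta:N(t)<M+\rho\}$. The route 1 vehicles with $\tau<t^+$ have mass at most $M+\rho$. Those with $\tau=t^+$ have mass $o(1)$ by Step 2. Those with $\tau>t^+$ have mass at most $\Gamma$ by (9). Hence
$$H(T)\le M+\rho+o(1).\tag{13}$$

*Step 4: the exit time from $a$ cannot fall back.* Let $t^*=\sup\{t\le\Theta:N(t)\le M-\rho\}$. By (10), the route 1 vehicles with $\tau\le t^*$ have mass at least $M-\rho$. By Step 2,
$$\int_{\{\tau<t^*\}}h\ \ge\ M-\rho-o(1).\tag{14}$$
Let $E=\{\theta\in[s,T]:\hat\tau(\theta)<t^*\}$. By (8),
$$\int_E(B-h)\le\Gamma+B|Z|=o(1).\tag{15}$$

Let $\theta_1$ be the first point of $[s,T]$ outside $E$, or $T$ if there is none. By (11) and (15), $H(\theta_1)=Q(\theta_1)-o(1)$. Then (13) gives $B(T-\theta_1)\ge2B\delta-\rho-o(1)$, so
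$$T-\theta_1>\delta .\tag{16}$$
In particular $\hat\tau(\theta_1)\ge t^*$.

Put $E_1=E\cap[\theta_1,T]$. The Lipschitz function $\min\{\hat\tau,t^*\}$ has derivative $\hat\tau'1_E$ almost everywhere. By (12) and (15),
$$0\ \ge\ \min\{\hat\tau(T),t^*\}-t^*=\int_{E_1}\hat\tau'\ \ge\ \tfrac12|E_1|-o(1).$$
Consequently
$$|E_1|=o(1),\qquad \hat\tau(T)\ge t^*-o(1).\tag{17}$$
The vehicles that depart after $\theta_1$ thus contribute only $o(1)$ to (14), and
$$H(\theta_1)\ge M-\rho-o(1).\tag{18}$$
Since $M-\rho>Q(s)$, we have $\theta_1>s$. By continuity, $\hat\tau(\theta_1)=t^*$.

*Step 5: contradiction.* Integrate the right inequality of (12) over $[\theta_1,T]$. Using (13) and (16)–(18), we find
$$-o(1)\ \le\ \hat\tau(T)-\hat\tau(\theta_1)\ \le\ L\big(H(T)-H(\theta_1)\big)-\eta(T-\theta_1)\ \le\ 2L\rho-\eta\delta+o(1).$$
This is impossible, since $2L\rho<\eta\delta$. □

### 4.3 A necessary and sufficient condition

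A *rescaling* of $D$ is a function $x\mapsto\lambda D(\kappa x)$ with $\lambda,\kappa>0$.

**Theorem 4.2 (characterization)** *For $D\in\mathcal D$ and $B>0$ the following are equivalent.*

*(i) $D$ is affine, or $BD'(x)\le1$ for all $x\in[0,x_B)$.*

*(ii) For every entry rate bounded by $B$, a link with delay $D$ has a nondecreasing exit time function.*

*(iii) An equilibrium exists in every instance in which each link either is affine, or has delay $D$ and an entry rate at most $B$ for all feasible flows and loadings.*

*(iv) On the three-link network with $D_a=D$, for all affine $D_b,D_c\in\mathcal D$ and every piecewise continuous demand rate bounded by $B$, the infimum of the gap over feasible flows and loadings is zero.*

*When these conditions fail, there is also a three-link instance with $D_a=D$, demand rate at most $B$ and positive infimum of the gap in which $D_b$ and $D_c$ are rescalings of $D$.*

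**Proof** Lemma 2.1 shows that (i) implies (ii), and Theorem 4.1 that (i) implies (iii). Clearly (iii) implies (iv).

Suppose that (i) fails, and let $q$ be the critical rate of Lemma 2.2. Replace $q$ on $[s,T]$ by a positive constant smaller than $\eta/L$. By (3) and (5), the exit time function then decreases strictly on $[s,T]$. So (ii) fails.

Now use $q$ as the demand on the three-link network, with
$$D_b(x)=\Theta+1+\frac{\Theta+2}{\rho}\,x,\qquad D_c(x)=D_b(M)+\frac{x}{Q(T)} .$$
Then (6) holds. No vehicle leaves $c$ by time $T$, so $C_2(\theta)-\theta=D_c(Q(\theta)-H(\theta))$. This function is nondecreasing, with values in $[D_b(M),D_b(M)+1]$. By Proposition 4.1 every gap is at least $\varepsilon_0$, so (iv) fails.

The same argument applies to $D_b=\lambda D$ with $\lambda$ large, and $D_c(x)=D_b(M)D(\kappa x)/D(0)$ with $\kappa$ small. □

**Corollary 4.1** *Let $\mathcal F\subset\mathcal D$ be closed under rescaling. Every instance with delay functions in $\mathcal F$ has an equilibrium if and only if every member of $\mathcal F$ is affine.*

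**Proof** Sufficiency follows from Theorem 4.1. Suppose that $D\in\mathcal F$ is not affine, and pick $x$ with $D'(x)>0$. For large $B$ we have $BD'(x)>1$ and $x<BD(0)\le x_B$. The last statement of Theorem 4.2 applies. □

The number $\nu=\sup_x x/D(x)$ is the supremum of the flows that the link can carry in a steady state. We call it the capacity.

**Corollary 4.2** *Let $D\in\mathcal D$ be non-affine.*

*(a) If $D$ is concave, the conditions of Theorem 4.2 hold if and only if $BD'(0)\le1$.*

*(b) If $D$ is convex, they hold if and only if $B\le\nu$.*

*(c) If $D$ is a BPR function of power $n>1$ and $B>\nu$, there is a three-link instance with $D_a=D$, two further BPR links of power $n$, and constant demand rate $B$, whose gap is bounded away from zero.*

**Proof** Part (a) is immediate.

For (b), suppose first that $x_B<\infty$. Then $B=x_B/D(x_B)\le\nu$. Also $BD'(x_B)\le1$, because $x_B$ is the first zero of $BD(x)-x$, so (i) holds by convexity.

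Now suppose that $x_B=\infty$, so that $x/D(x)<B$ for all $x$. Then $B\le\nu$ holds exactly when $\lim_{x\to\infty}x/D(x)=B$. This limit equals $1/\sup D'$ and is at most $B$. So $B\le\nu$ is equivalent to $B\sup D'\le1$, which is (i).

For (c), use Lemma 2.3 in place of Lemma 2.2 in the proof of Theorem 4.2. □

Existence for affine delays is therefore fragile. Any non-affine $D$ with $BD'(0)>1$ fails the condition, however close it is to an affine function.

The lower bound on the gap also excludes the usual relaxations when their parameter is small. If every driver is within $\varepsilon$ of a quickest route, the gap is at most $\varepsilon Q(T)$. If drivers split between the two routes by a logit rule with dispersion $\mu$, the gap is at most $\mu Q(T)$, since $\Delta/(1+e^{\Delta/\mu})\le\mu$ for all $\Delta\ge0$. So in the instances above neither kind of solution exists once $\varepsilon$ or $\mu$ is below $\varepsilon_0/Q(T)$. Nor can any numerical method drive the gap of the continuous-time model to zero.

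## 5 Deciding whether an equilibrium exists

Theorem 4.2 concerns guarantees: a particular instance with an unsafe link may still have an equilibrium. We now show that recognizing such instances is hard. The reduction combines Proposition 4.1 with the known hardness of quickest paths without FIFO (Orda and Rom [13]; see Zeitz [15] for a reduction from SUBSET SUM). It uses large numbers, and we do not claim strong NP-hardness.

**Theorem 5.1** *There is $\varepsilon_0>0$ such that it is NP-hard to distinguish instances that have an equilibrium from instances in which every feasible flow and loading has gap at least $\varepsilon_0$. This holds for acyclic networks with two OD pairs and step function demands, in which two links have delay $1+x^2$ and all others are affine, with rational data encoded in binary.*

**Proof** Fix the three-link instance given by Lemma 2.3 and the proof of Theorem 4.2, with $D(x)=1+x^2$, demand rate $1$ on $[0,T]$, and affine $D_b,D_c$. Here $T>1$. We may take $T$, $\delta$ and $\rho$ rational, so that all data are rational. Constants in $O(\cdot)$ below depend only on this fixed instance.

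Let $w_1,\dots,w_n,W$ be positive integers. We must decide whether some subset of the $w_i$ has sum $W$. Put $\lambda=C_0nW$, with $C_0$ a large integer constant, and $Y=\lambda W$. Modify the instance as follows.

- Add $K=\lambda^2(2W^2+1/9)$ to both $D_b$ and $D_c$. The hypotheses of Proposition 4.1 still hold, and routes 1 and 2 reach $d$ at time $K+O(1)$.
- Join $o$ to a new node $k$ by a series of $n$ pairs of parallel links. The $i$th pair has delays $1+x$ and $1+\lambda^2Ww_i+x$.
- Add a link $e:k\to d$ with delay $1+x^2$, and an OD pair $(k,d)$ with demand rate $2Y$ on $[0,1]$.

The vehicles of the new pair enter $e$ before any other vehicle, and before any exit from $e$. The one with mass $y$ ahead of it leaves at time $1+y/(2Y)+y^2$. The pair $(o,d)$ has total mass $T$. Hence, whatever the flow, the volume on $e$ at time $t\ge1$ is $(2Y-\sqrt t)^++O(1)$.

A new path from $o$ to $d$ selects a subset of the $w_i$, say with sum $\sigma$. It enters $e$ at time $\lambda^2W\sigma+O(n)$. It therefore reaches $d$ at time
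$$\lambda^2\phi(\sigma)+O(\lambda Wn),\qquad \phi(\sigma)=W\sigma+\big((2W-\sqrt{W\sigma})^+\big)^2 .$$
For large $C_0$, the error term is at most $\lambda^2/100$ in absolute value.

For $\sigma\le4W$ we have
$$\phi(\sigma)=2W^2+\frac{2W(\sigma-W)^2}{(\sqrt\sigma+\sqrt W)^2},$$
and for $\sigma>4W$ we have $\phi(\sigma)\ge4W^2$. So $\phi(W)=2W^2$, while $\phi(\sigma)\ge2W^2+2/9$ for every other integer $\sigma\geq 0$. Whatever the flow, the paths with $\sigma=W$ are thus quicker than routes 1 and 2, and all other new paths are slower than both routes.

Suppose that no subset has sum $W$. Every vehicle from $o$ that avoids route 1 arrives no earlier than it would by route 2. The gap is therefore at least the quantity $\Gamma$ of Proposition 4.1. The volume on $c$ is nondecreasing on $[0,T]$ and at most $T$, so that proposition gives $\Gamma\ge\varepsilon_0$.

Suppose that some subset has sum $W$, and restrict the pair $(o,d)$ to the paths with $\sigma=W$. Condition (a) of Proposition 3.1 holds with $T'=Y^2+O(n)$. The affine links have bounded rates by Lemma 2.1, so the entry rate of $e$ is bounded. No vehicle from $o$ leaves $e$ before $2Y^2-\lambda^2/100$, which exceeds $T'$. Up to $T'$, the exit rate of $e$ is thus that of the pair $(k,d)$, which is at most $2Y$.

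By Proposition 3.1 the restricted instance has an equilibrium. All omitted paths are slower, so this is an equilibrium of the full instance. The construction has polynomial size. □
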